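\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the limit theorem for the small-increment test of pure jump models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jing, Kong and Liu (2012) test for a diffusion component by counting small increments at two sampling frequencies. We give a short, self-contained proof of their main theorem. Under the null hypothesis, a change of measure makes the conditional density of an increment explicit, and the stable central limit theorem follows by multiplying conditional characteristic functions. Under the alternative, It\^o's formula compares an increment with that of a L\'evy process. The theorem as originally stated fails for some parameter values. We prove it for all the others, and give counterexamples for the excluded ones.
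\end{abstract}

\section{Introduction}

Many models for asset prices have no Brownian part and move by jumps alone; the CGMY model of Carr et al.\ (2002) is a familiar example. High-frequency observations make it possible to test whether such a model is adequate.

To formulate the problem, let the price be $Y_t=X_t+J_t$, $t\in[0,T]$, where
\begin{equation}\label{model}
\begin{aligned}
X_t&=Y_0+\int_0^t b(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s,\\
J_t&=\int_0^t\!\int_{|x|\le1}x\,(\mu-\nu)(ds,dx)+\int_0^t\!\int_{|x|>1}x\,\mu(ds,dx).
\end{aligned}
\end{equation}
Here $W$ is a Brownian motion and $\mu$ is the jump measure, with compensator $\nu$, relative to a filtration $(\mathcal F_t)$. The hypotheses are
\[
H_0:\ \int_0^T\sigma^2(X_s)\,ds>0,\qquad H_1:\ \int_0^T\sigma^2(X_s)\,ds=0 .
\]

A\"{\i}t-Sahalia and Jacod (2010) and Cont and Mancini (2011) test these hypotheses with truncated power variations. Jing, Kong and Liu (2012), hereafter JKL, count small increments instead, which lets them treat jumps of infinite variation. Their Theorem 1 gives the limit of the test statistic under both hypotheses and a stable central limit theorem (CLT) under $H_0$. Later tests, such as those of Todorov and Tauchen (2014) and Kong, Liu and Jing (2015), use other statistics, and we know of no second proof of JKL's theorem.

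In this paper, we give a simpler proof. Under $H_0$ it consists of two Taylor expansions. It needs no estimate of a likelihood ratio and no martingale CLT. Under $H_1$ it treats the drift and all secondary jumps, large or small, as one perturbation.

Our statement differs from the printed one in that it excludes some parameter values. This cannot be avoided: for instance, the CLT is false when the threshold exponent is at most $7/10$. We show that the printed statement fails for every value we exclude.

Section 2 defines the statistic, and Section 3 states the results. Section 4 compares our proof with the original and credits the ideas we borrow. The proofs are in the Appendix. Throughout, $Y$ is observed at the times $i\Delta_n$, $0\le i\le n$, with $\Delta_n=T/n$, and $\phi$ is the standard normal density.

\section{Test statistics}

Fix $\alpha>0$, $\varpi>1/2$ and an integer $k\ge2$. The number of small increments at step $h$, and JKL's statistic, are
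\[
U(h)=\sum_{i=1}^{[T/h]}I\bigl(|Y_{ih}-Y_{(i-1)h}|\le\alpha h^{\varpi}\bigr),
\qquad V_n=\frac{U(\Delta_n)}{U(k\Delta_n)} .
\]

The example $Y=W$ suggests what to expect. With $\epsilon=\alpha h^{\varpi-1/2}$, an increment is counted with probability $2\phi(0)\epsilon(1-\epsilon^2/6+\cdots)$. So $U(h)$ has order $h^{\varpi-3/2}$, which diverges only if $\varpi<3/2$. Its relative fluctuation has order $h^{(3/2-\varpi)/2}$, which dominates the relative bias $\epsilon^2/6$ only if $\varpi>7/10$. For a $\beta$-stable process the scale $h^{1/2}$ is replaced by $h^{1/\beta}$, and the count diverges only if $\varpi<1+1/\beta$.

\section{Main results}

\subsection{Model assumptions}

The first four assumptions are those of JKL.

\begin{assumption}
We have $\nu(dt,dx)=dt\,\{F'(dx)+F''_t(dx)\}$, with the following properties for some $0\le\beta'<\beta<2$.
\begin{enumerate}
\item[(1)] There are positive constants $a^{(\pm)},\varepsilon^{\pm},\gamma$ and a bounded function $f$ with $1+|x|^\gamma f(x)>0$ such that
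\[
F'(dx)=\frac{1+|x|^{\gamma}f(x)}{|x|^{1+\beta}}
\bigl[a^{(+)}I(0<x\le\varepsilon^+)+a^{(-)}I(-\varepsilon^-\le x<0)\bigr]dx .
\]
\item[(2)] The random measure $F''_t$ is singular with respect to $F'$, and $\int(|x|^{\beta'}\wedge1)F''_t(dx)$ is bounded by a constant.
\end{enumerate}
\end{assumption}

JKL leave the range of $\beta'$ unstated. The range $[0,\beta)$ is that of the corresponding Assumption 2 of A\"{\i}t-Sahalia and Jacod (2009), and it makes $\beta$ the jump activity index.

\begin{assumption}
The process $J$ is independent of $X$.
\end{assumption}

\begin{assumption}
The function $b$ is bounded and continuous. Either $\sigma\equiv0$, or $\sigma$ lies between two positive constants and has a bounded derivative.
\end{assumption}

\begin{assumption}
When $\beta\le1$, $b\equiv0$. In addition, $\int_{|x|\le1}xF'(dx)=0$ when $\beta<1$, and $F'$ is symmetric when $\beta=1$.
\end{assumption}

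Assumption 4 is meant to remove the drift when $\beta\le1$. It leaves the drift $-d_t$ that comes from compensating $F''_t$, where
\[
d_t=\int_{|x|\le1}xF''_t(dx).
\]
The following condition is used only under $H_1$, in a range where the printed theorem is false.

\begin{assumption}
If $\beta\le1\le\varpi$ and $\beta\ne\varpi$, then $d\equiv0$ and $\beta'<1-\varpi\beta(1-\beta)$.
\end{assumption}

For $\varpi<1+1/\beta$, the inequality is automatic if $\varpi\le1/\beta$ or $\beta'\le\beta^2$. In particular it is no restriction when $F''_t$ carries only large jumps, which is the case treated in JKL's proof under $H_1$.

\subsection{Asymptotic results}

Let $\mathcal N(0,1)$ be a standard normal variable independent of the model. For a random $v\ge0$, the convergence $S_n\to\sqrt v\,\mathcal N(0,1)$ is \emph{stable} if
\begin{equation}\label{stable}
E(\zeta e^{\ii\theta S_n})\to E(\zeta e^{-\theta^2v/2})\quad\text{for all real $\theta$ and bounded random variables $\zeta$.}
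\end{equation}
If also $R_n\to^P R>0$, then $S_n/R_n\to(\sqrt v/R)\,\mathcal N(0,1)$ stably [Aldous and Eagleson (1978)].

\begin{theorem}\label{main}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(1)] As $n\to\infty$,
\[
V_n\to^P
\begin{cases}
k^{3/2-\varpi}&\text{under $H_0$, if $\varpi<3/2$},\\
k^{1+(1/\beta-\varpi)\wedge0}&\text{under $H_1$ and Assumptions 4--5, if $\varpi<1+1/\beta$}.
\end{cases}
\]
\item[(2)] If $k=2$ and $\max(\beta-1/2,\,7/10)<\varpi<3/2$, then under $H_0$,
\[
\Delta_n^{(\varpi-3/2)/2}(V_n-k^{3/2-\varpi})\to\Sigma\,\mathcal N(0,1)\ \text{ stably},\qquad
\Sigma^2=\frac{(1+k^{3/2-\varpi})k^{3-2\varpi}}{2\alpha\phi(0)\int_0^T\sigma(X_s)^{-1}ds}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In their numerical work, JKL take $\varpi=3/2$ and replace $\alpha$ in both counts by a sequence $\alpha_n$ growing like a power of $\log n$. Our proof under $H_0$ applies to this choice, with $N=\alpha_n$ in Section A.1. For $k=2$, it shows that $\sqrt{\alpha_n}(V_n-1)$ has a centered mixed normal limit with variance $\{\phi(0)\int_0^T\sigma(X_s)^{-1}ds\}^{-1}$.
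\end{remark}

\subsection{Necessity of the conditions}

JKL state these conclusions under Assumptions 1--4 for all $\varpi>\max(1/2,\beta-1/2)$. The next result accounts for each restriction we have added.

\begin{theorem}\label{sharp}
Let $k=2$, $0\le\beta'<\beta<2$ and $\varpi>\max(1/2,\beta-1/2)$. In each case below, the indicated conclusion of Theorem~\ref{main} fails in some model satisfying Assumptions 1--4:
\begin{enumerate}
\item[(a)] both conclusions under $H_0$ if $\varpi\ge3/2$, and the one under $H_1$ if $\varpi\ge1+1/\beta$;
\item[(b)] the CLT if $\varpi\le7/10$;
\item[(c)] the conclusion under $H_1$ if $\beta\le1\le\varpi$ and $\beta\ne\varpi$;
\item[(d)] the conclusion under $H_1$, even with $d\equiv0$, if $\beta<1$ and $\beta'\ge1-\varpi\beta(1-\beta)$.
\end{enumerate}
\end{theorem}

Thus, for every $(\beta,\beta',\varpi)$, each assertion of JKL's theorem either is proved here under their assumptions alone or is false. The proof of Theorem~\ref{main} does not use Theorem~\ref{sharp}.

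\section{A review of other approaches}

Under $H_0$, JKL transform $X$ to unit diffusion coefficient, use Girsanov's theorem, and exploit the independence of $J$. We keep these three ideas and remove the work that surrounds them.
\begin{itemize}
\item JKL change the measure on each sampling interval and must estimate each likelihood ratio. We change it on all of $[0,T]$, where no estimate is needed because the conclusions pass to equivalent measures. For this device see Mykland and Zhang (2009).
\item JKL integrate over the jump increment in two regions, using a tail bound from another paper. We put the path of $J$ in the initial $\sigma$-field, so that it only shifts an explicit density.
\item JKL prove a joint CLT for the two counts from Theorem IX.7.28 of Jacod and Shiryaev (2003), which involves a condition on all bounded martingales. We expand the characteristic function of one linear combination of the counts. The expansion is unaffected by a deterministic drift, and this alone makes the convergence stable.
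\end{itemize}
Two classical tools enter the last step: division by a product of conditional characteristic functions [Jacod and Shiryaev (2003), Chapter VIII], and the totality of Brownian exponentials [Revuz and Yor (1999), Chapter V]. Both arguments are written out below.

Under $H_1$, JKL discard the large jumps and infer the probability of a shrinking interval from weak convergence to a stable law. That step needs a local limit theorem, which our Lemmas~\ref{levy} and~\ref{compare} supply. The first obtains smoothness from the small jumps, as in Schilling, Sztonyk and Wang (2012). The second uses Duhamel's formula, as Bogdan and Jakubowski (2007) and Chen and Wang (2013) do for Markov perturbations of stable processes. No result from these papers is assumed.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

Below, $h\downarrow0$ is a generic step, $u=\alpha h^\varpi$, and $I_{t,h}=I(|Y_{t+h}-Y_t|\le\alpha h^\varpi)$. The constant $C$ may change from line to line. It and the constants in $O(\cdot)$ are nonrandom and do not depend on $t$ or $h$.

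Let $\pi_i$ be the conditional mean of $I_{(i-1)h,h}$ at time $(i-1)h$, in any filtration to which $Y$ is adapted. Martingale differences are orthogonal, so $E(U(h)-\sum\pi_i)^2\le E\sum\pi_i$. Hence, for numbers $N_h\to\infty$,
\begin{equation}\label{count}
N_h^{-1}\sum\nolimits_i\pi_i\to\Gamma\ \text{ in }L^1
\quad\Longrightarrow\quad N_h^{-1}U(h)\to^P\Gamma .
\end{equation}
If $\Gamma>0$ and $N_h$ is a multiple of $h^{-p}$, this gives $V_n\to^Pk^p$.

\subsection{Proof of Theorem~\ref{main} under $H_0$}

Put
\[
N=N_h=\alpha h^{\varpi-3/2},\qquad c=2^{3/2-\varpi},\qquad
\Lambda_t=\frac{2\phi(0)}{\sigma(X_t)},\qquad\Gamma=\int_0^T\Lambda_t\,dt .
\]
Then $N\to\infty$, $Nh=u/\sqrt h\to0$ and $N_{2h}=N/c$. For $k=2$ and $h=\Delta_n$,
\[
\sqrt N\,(V_n-c)=\frac{S_n}{U(2h)/N},\qquad S_n=\frac{U(h)-cU(2h)}{\sqrt N}.
\]
Proposition~\ref{prop} below shows that $U(h)/N_h\to^P\Gamma$, which gives part (1). It also shows that $S_n$ has stable limit $\sqrt{(1+c)\Gamma}\,\mathcal N(0,1)$. The limiting variance of $\sqrt N(V_n-c)$ is therefore $(1+c)c^2/\Gamma=\alpha\Sigma^2$, which is part (2).

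We first change the measure. Let $\ell(x)=\int_0^xdy/\sigma(y)$. The functions $\ell$, $\ell^{-1}$ and $\ell'$ are Lipschitz. It\^o's formula, which holds for functions with a Lipschitz derivative, gives
\[
B_t:=\ell(X_t)-\ell(X_0)=W_t+\int_0^t(b/\sigma-\sigma'/2)(X_s)\,ds ,
\]
and the integrand is bounded. Let $\mathcal G_t$ be generated by $(X_s)_{s\le t}$ and the whole path of $J$. By the last display and Assumption 2, $W$ is a $(\mathcal G_t)$-Brownian motion.

Let $m$ be a deterministic step function on $[0,T]$. Girsanov's theorem gives a probability $Q^m$ on $\mathcal G_T$ under which $B_t-\int_0^tm_s\,ds$ is a $(\mathcal G_t)$-Brownian motion. It is equivalent to $P$, agrees with $P$ on $\mathcal G_0$, and satisfies
\[
dQ^m/dQ^0=\exp\Bigl(\int_0^Tm_s\,dB_s-\tfrac12\int_0^Tm_s^2\,ds\Bigr).
\]
In this subsection, $E$ and $E_t=E(\,\cdot\,|\mathcal G_t)$ refer to $Q^m$, and constants may depend on $m$.

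\begin{lemma}\label{gauss}
Let $e_{t,h}=\sqrt h+u^2/h+\min\{1,(J_{t+h}-J_t)^2/h\}$. Then
\[
E_tI_{t,h}=Nh\,\{\Lambda_t+O(e_{t,h})\}.
\]
Uniformly in $t$, we have $Ee_{t,h}\to0$, and $\sqrt N\,Ee_{t,h}\to0$ under the conditions of part (2).
\end{lemma}

\begin{proof}
Given $\mathcal G_t$, the density of $X_{t+h}-X_t$ at $y$ is
\begin{equation}\label{density}
\frac{1}{\sqrt h\,\sigma(X_t+y)}\,
\phi\biggl(\frac{\ell(X_t+y)-\ell(X_t)-\int_t^{t+h}m_s\,ds}{\sqrt h}\biggr)
=\frac{\Lambda_t+O(\min\{1,\,h+y^2/h\})}{2\sqrt h},
\end{equation}
because $1/\sigma$ is bounded and Lipschitz, $|\phi(z)-\phi(0)|\le z^2$, and $2|y|\le h+y^2/h$. Integrating over $|y+J_{t+h}-J_t|\le u$ proves the first claim.

Next take $r\in(1\vee\beta,2)$ and $\varphi(y)=y^2/(h+y^2)\ge\frac12\min(1,y^2/h)$. Since $|\varphi^{(j)}|\le Ch^{-j/2}$ for $j=0,1,2$,
\[
|\varphi(y+x)-\varphi(y)-x\varphi'(y)I(|x|\le1)|\le Ch^{-r/2}(|x|^r\wedge1).
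\]
The law of $J$ is the same as under $P$, where It\^o's formula and Assumption 1 give
\begin{equation}\label{jump}
E\varphi(J_{t+h}-J_t)\le Ch^{1-r/2}.
\end{equation}
Hence $Ee_{t,h}\to0$, and
\[
\sqrt N\,Ee_{t,h}\le C\bigl(\sqrt{Nh}+h^{(10\varpi-7)/4}+h^{(\varpi+1/2-r)/2}\bigr).
\]
In part (2) we may choose $r<\varpi+1/2$, and then all three terms tend to zero.
\end{proof}

\begin{proposition}\label{prop}
Under $P$, we have $U(h)/N_h\to\Gamma$ in probability. Under the conditions of part (2), also $S_n\to\sqrt v\,\mathcal N(0,1)$ stably, where $v=(1+c)\Gamma$.
\end{proposition}

\begin{proof}
Lemma~\ref{gauss}, the continuity of $\Lambda$ and (\ref{count}) give the first claim under $Q^0$, and hence under $P$.

For the second, let $h=\Delta_n$ and let $t$ run through the multiples of $2h$ in $[0,T-2h]$. Put
\[
\xi_t=I_{t,h}+I_{t+h,h}-cI_{t,2h},\qquad e_t=e_{t,h}+e_{t+h,h}+e_{t,2h}.
\]
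Then $S_n=N^{-1/2}\sum_t\xi_t+O(N^{-1/2})$, and $e_t$ is bounded and $\mathcal G_0$-measurable. If two of the three indicators in $\xi_t$ equal $1$, both one-step increments are $O(u)$. By (\ref{density}), this has conditional probability $O(N^2h^2)$. Since $E_t|\Lambda_{t+h}-\Lambda_t|\le C\sqrt h$, Lemma~\ref{gauss} yields
\[
E_t\xi_t=O(Nh\,e_t),\qquad
E_t\xi_t^2=Nh\{2(1+c)\Lambda_t+O(e_t+Nh)\},\qquad
E_t|\xi_t|^3=O(Nh).
\]
For fixed real $\theta$, Taylor's formula now gives
\[
\chi_t:=E_te^{\ii\theta\xi_t/\sqrt N}
=e^{-\theta^2(1+c)h\Lambda_t}+h\,O\bigl(\sqrt N e_t+Nh+N^{-1/2}\bigr).
\]
For numbers in the unit disc, $|\prod z_t-\prod z_t'|\le\sum|z_t-z'_t|$. So $\prod_t\chi_t\to e^{-\theta^2v/2}$ in probability, by Lemma~\ref{gauss}. Also $|\chi_t|\ge1-\theta^2E_t\xi_t^2/(2N)\ge1-Ch$. The products $\prod_t(e^{\ii\theta\xi_t/\sqrt N}/\chi_t)$ are therefore uniformly bounded, and successive conditioning shows that they have mean $1$ given $\mathcal G_0$. By bounded convergence,
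\begin{equation}\label{weak}
\int\zeta\,\bigl(e^{\ii\theta S_n+\theta^2v/2}-1\bigr)\,dQ^0\to0
\end{equation}
whenever $\zeta=\zeta_0\,dQ^m/dQ^0$ with $\zeta_0$ bounded and $\mathcal G_0$-measurable.

As $m$ and $\zeta_0$ vary, these $\zeta$ span a dense subspace of $L^1(Q^0)$. Indeed, by uniqueness of Laplace transforms, a bounded variable orthogonal to all of them is orthogonal to every $\zeta_0$ times a bounded function of finitely many increments of $B$, and so vanishes. The bracket in (\ref{weak}) is uniformly bounded, so (\ref{weak}) holds for every $\zeta\in L^1(Q^0)$. Replacing a bounded $\zeta$ by $\zeta e^{-\theta^2v/2}\,dP/dQ^0$ gives (\ref{stable}) under $P$ for $\mathcal G_T$-measurable $\zeta$. The general case follows by conditioning on $\mathcal G_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{main} under $H_1$}

We return to $P$ and $(\mathcal F_t)$. Let $L$ be a L\'evy process with generator
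\[
\mathcal A\varphi(y)=\int\{\varphi(y+z)-\varphi(y)-z\varphi'(y)I(|z|\le1)\}F'(dz).
\]

\begin{lemma}\label{levy}
For small $t$, the variable $t^{-1/\beta}L_t$ has a density $g_t$, and $g_t,g_t',g_t''$ are bounded in $L^1$ and $L^\infty$ uniformly in $t$. As $t\to0$, $g_t$ converges locally uniformly to a strictly positive probability density $g$.
\end{lemma}

\begin{proof}
For small $t$, the L\'evy density of $t^{-1/\beta}L_t$ is at least $c_0|x|^{-1-\beta}$ on $[-1,1]$, for a fixed $c_0>0$. Its law thus has a fixed convolution factor, with characteristic function
\[
\exp\Bigl(-c_0\int_{-1}^1(1-\cos\theta x)|x|^{-1-\beta}dx\Bigr).
\]
This is a Schwartz function, since the integral grows like $|\theta|^\beta$ and its derivatives grow at most linearly. The factor has a Schwartz density, and the bounds follow.

The same L\'evy density is at most $C|x|^{-1-\beta}$ and tends to $a^{(\pm)}|x|^{-1-\beta}$ for $\pm x>0$. By Assumption 4, the characteristic exponent is its integral against $e^{\ii\theta x}-1$ if $\beta<1$, and against $\cos\theta x-1$ if $\beta=1$. If $\beta>1$, it is the integral against $e^{\ii\theta x}-1-\ii\theta x$, up to $O(t^{1-1/\beta})$. Dominated convergence gives a stable limit law, and equicontinuity gives locally uniform convergence of the densities. The limit has a symmetric stable factor, which is a scale mixture of centered normal laws [Feller (1971), Section VI.2]. Hence $g>0$.
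\end{proof}

Put $\lambda=h^{1/\beta}$. We treat all $\beta$ together with the following notation:
\[
\begin{array}{llll}
\beta>1:&\iota=1,&r\in(1\vee\beta',\beta),&Y^0=Y;\\[2pt]
\beta\le1:&\iota=0,&r=\beta',&Y^0_t=Y_t+\int_0^td_s\,ds.
\end{array}
\]
Then $\int(|z|^r\wedge1)F_t''(dz)\le C$, and the drift of $\varphi(Y^0_t)$ in It\^o's formula is $(\mathcal A+\mathcal B_t)\varphi(Y_t^0)$, where
\[
\mathcal B_t\varphi(y)=\iota\,b(X_t)\varphi'(y)+\int\{\varphi(y+z)-\varphi(y)-\iota z\varphi'(y)I(|z|\le1)\}F''_t(dz).
\]

\begin{lemma}\label{compare}
Uniformly in $t$, $\omega$ and intervals $\mathcal I$ of length $|\mathcal I|\ge u\wedge\lambda$,
\[
P(Y^0_{t+h}-Y^0_t\in\mathcal I\mid\mathcal F_t)=P(L_h\in\mathcal I)+o(|\mathcal I|/\lambda).
\]
\end{lemma}

\begin{proof}
We condition on an arbitrary event in $\mathcal F_t$ of positive probability; no bound will depend on it. Write $Z_s=Y^0_{t+s}-Y^0_t$. For $0\le s\le h$, put
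\[
\eta=\frac{u\wedge\lambda}{\log(1/h)},\qquad\rho_s=\eta\vee s^{1/\beta}\le\lambda,\qquad
w_s=\lambda^{-r}(\lambda/\rho_s)^{r\vee1},\qquad\delta=\int_0^hw_s\,ds .
\]
Then $\delta\to0$. Indeed, $\delta\le Ch^{1-r/\beta}$ if $\beta>1$. If $\beta\le1$, then $\delta\le C\lambda^{1-r}\eta^{\beta-1}\log(1/h)$. Up to logarithms, this is $h$ to the power $(1-\beta')/\beta-(1-\beta)(\varpi\vee1/\beta)$, which is positive by $\beta'<\beta$ and Assumption 5.

Let $\psi(y)=\eta^{-1}\psi_1(y/\eta)$, where $\psi_1$ is a fixed smooth probability density supported in $[-1,1]$. The function $q_s(y)=E\psi(y+L_s)$ has bounded derivatives and solves $\partial_sq_s=\mathcal Aq_s$. For $\tau\le h$, It\^o's formula applied to $q_{\tau-s}(Z_s-x)$ gives
\begin{equation}\label{duhamel}
E\psi(Z_\tau-x)-E\psi(L_\tau-x)=\int_0^\tau E(\mathcal B_{t+s}q_{\tau-s})(Z_s-x)\,ds .
\end{equation}
We bound the right side in terms of the finite number
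\[
K=1+\sup_{s\le h,\ x\in\mathbb R}\rho_s\,E\psi(Z_s-x).
\]

Write $q=q_{\tau-s}$ and $\rho=\rho_{\tau-s}$. Derivatives of the convolution $q$ may be put on the density of $L_{\tau-s}$, which Lemma~\ref{levy} controls. They may also be put on $\psi$, and $|\psi^{(j)}|$ is at most $C\eta^{-j}$ times a sum of a fixed number of translates of $\psi$. Taking the better choice,
\begin{equation}\label{q}
\|q\|_\infty\le C/\rho,\qquad\sup_xE|q^{(j)}(Z_s-x)|\le CK\rho_s^{-1}\rho^{-j}\quad(j=1,2).
\end{equation}

For jumps $|z|\le\lambda$, write the integrand in $\mathcal B_{t+s}q(y)$ as $\int_0^z\{q'(y+a)-\iota q'(y)\}\,da$ and insert the factor $|z/a|^r\ge1$. Bounding the larger jumps and the drift directly, we obtain the nonrandom bound
\[
|\mathcal B_{t+s}q(y)|\le C\int_{-\lambda}^{\lambda}|q'(y+a)-\iota q'(y)|\frac{da}{|a|^r}
+C\lambda^{1-r}|q'(y)|+C\lambda^{-r}\|q\|_\infty .
\]
Set $y=Z_s-x$ and use (\ref{q}). If $\iota=0$, the integral has mean at most $CK\rho_s^{-1}\lambda^{1-r}/\rho$. If $\iota=1$, its mean is at most
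\[
CK\rho_s^{-1}\int\min(\rho^{-1},|a|\rho^{-2})\,|a|^{-r}da\le CK\rho_s^{-1}\rho^{-r}.
\]
The other two terms have mean at most $CK\rho_s^{-1}\lambda^{1-r}/\rho$. So the integrand in (\ref{duhamel}) is bounded by $CKw_{\tau-s}/\rho_s$.

For $s\ge\tau/2$ we have $w_{\tau-s}/\rho_s\le Cw_{\tau-s}/\rho_\tau$. For $s\le\tau/2$ we have $w_{\tau-s}/\rho_s\le w_s/\rho_{\tau-s}\le Cw_s/\rho_\tau$, because $\rho_sw_s$ is nonincreasing. Hence
\begin{equation}\label{close}
|E\psi(Z_\tau-x)-E\psi(L_\tau-x)|\le CK\delta/\rho_\tau .
\end{equation}
As $E\psi(L_\tau-x)\le C/\rho_\tau$, this gives $K\le C+CK\delta$, so $K\le C$ for small $h$.

Finally, take $\tau=h$ and integrate (\ref{close}) in $x$ over $\mathcal I$, first enlarged and then shrunk by $\eta$ at each end. The density of $L_h$ is at most $C/\lambda$, so
\[
|P(Z_h\in\mathcal I)-P(L_h\in\mathcal I)|\le C(\delta|\mathcal I|+\eta)/\lambda=o(|\mathcal I|/\lambda).\qedhere
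\]
\end{proof}

We now complete the proof. Suppose first that $Y=Y^0$. The two lemmas give, uniformly in $i$,
\[
\pi_i\sim2\alpha g(0)h^{\varpi-1/\beta}\quad(\varpi>1/\beta),\qquad
\pi_i\to\int_{-\alpha}^{\alpha}g\quad(\varpi=1/\beta),\qquad
\pi_i\to1\quad(\varpi<1/\beta).
\]
In the last case, use $\mathcal I=[-A\lambda,A\lambda]$ and let $A\to\infty$. So (\ref{count}) applies with $p=1+(1/\beta-\varpi)\wedge0>0$.

If $Y\ne Y^0$, then $\beta\le1$, $d$ is bounded, and Assumption 5 leaves two cases. If $\varpi<1$, the drift moves each increment by $O(h)=o(u)$, so still $\pi_i\to1$.

If $\varpi=\beta=1$, let $G(x)=\int_{x-\alpha}^{x+\alpha}g$, and let $\bar d_i$ be the average of $d$ over $((i-1)h,ih]$, with $\bar d_0=0$. Since $\bar d_{i-1}$ is known at time $(i-1)h$, the lemmas give, for each small $\epsilon>0$,
\[
|\pi_i-G(\bar d_{i-1})|\le C\epsilon+o(1)+P(|\bar d_i-\bar d_{i-1}|>\epsilon\mid\mathcal F_{(i-1)h}).
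\]
For $i=\lceil t/h\rceil$, both $\bar d_i$ and $\bar d_{i-1}$ tend to $d_t$ for almost every $t$, by Lebesgue's differentiation theorem. Hence $h\sum\pi_i\to\int_0^TG(d_t)\,dt>0$ in $L^1$, and (\ref{count}) applies with $p=1$. This proves Theorem~\ref{main}.\qed

\subsection{Proof of Theorem~\ref{sharp}}

In all the examples $F'$ is symmetric, $b\equiv0$ and $h=\Delta_n$.

\emph{Case} (a). Take $Y=W+L$ with independent summands under $H_0$, and $Y=L$ under $H_1$. The increments are independent, and each is counted with probability $O(h)$. So $P(U(2h)=0)\ge(1-Ch)^n$, and $V_n$ is undefined with probability bounded away from zero.

\emph{Case} (b). Take $Y=W+L$ and $\epsilon=u/\sqrt h$. The function $y\mapsto P(|W_h+y|\le u)$ is even, is $O(\epsilon)$, and has second derivative $O(\epsilon/h)$. By (\ref{jump}) with $r<\varpi+1/2$,
\[
EI_{t,h}=2\phi(0)(\epsilon-\epsilon^3/6)+O(\epsilon^5)+o(\epsilon/\sqrt N).
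\]
Doubling $h$ multiplies $\epsilon$ by $2/c$, so
\[
ES_n=\tfrac13T\phi(0)\alpha^{5/2}\bigl(2^{2\varpi-1}-1+o(1)\bigr)h^{(10\varpi-7)/4}+o(1).
\]
Thus $\liminf ES_n>0$. The variance of $S_n$ is bounded, because the $\xi_t$ are independent. So $S_n$ has no centered limit law. The CLT would give it one, since $U(2h)/N$ tends to a constant.

\emph{Case} (c) \emph{with} $\beta<1$. Let $Y_t=R_t+\Pi_t-2\alpha t$, where $R$ is symmetric $\beta$-stable and $\Pi$ is an independent Poisson process of rate $2\alpha$. The density of $R_1$ is asymptotic to a multiple of $|x|^{-1-\beta}$ at infinity [see (24) in A\"{\i}t-Sahalia and Jacod (2009)]. Hence $EI_{t,h}=(c_1+o(1))h^{\varpi-\beta}+O(h)$ with $c_1>0$. If $\varpi<1+\beta$, then (\ref{count}) gives $V_n\to^P2^{1+\beta-\varpi}$, which is smaller than the claimed limit. Otherwise argue as in (a).

\emph{Case} (c) \emph{with} $\beta=1$, \emph{and case} (d). Here $\varpi>1/\beta$, and by (a) we may assume $\varpi<1+1/\beta$. Put $\epsilon=u/\lambda$ and $\tau=u^\beta$, so that $n\epsilon\to\infty$ and $\tau=o(h)$. Fix a large $A$. We add to $L$ a term that steers increments back to zero.

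For a block $(t,t+2h]$ of the coarse grid, call $(t+h-\tau,t+h]$ its window, and let $D=L_{t+h-\tau}-L_t$. On the window, define $F''$ as follows.
\begin{itemize}
\item In case (c), if $|D|\le A\tau$, put mass $|D|/\tau$ at $\operatorname{sign}D$. Its compensation contributes $-D$.
\item In case (d), if $|D|\le\lambda$, put mass $A\lambda^{-\beta'}$ at each of $\pm D'$. Here $D'$ is a rational approximation of $D$ with $0<|D'|\le\lambda$ and $|D'-D|\le u/4$.
\end{itemize}
Otherwise let $F''=0$. Below, $c_1$ and $C$ are positive constants independent of $A$.

For small $h$, the added term cancels $D$ to within $u/4$ with probability at least $c_1A\epsilon$. This follows from Lemma~\ref{levy} and, in case (d), from $\tau\lambda^{-\beta'}\to0$ and $\tau\lambda^{-\beta'}\ge\alpha^{\beta-1}\epsilon$. Also $P(|L_\tau|\le u/4)$ is bounded below. So the first increment of the block has modulus at most $u/2$ with probability at least $c_1A\epsilon$, after decreasing $c_1$. These events are independent across blocks. In contrast, the two-step increment contains an independent copy of $L_h$. It therefore falls in any given interval of length $O(u)$ with probability at most $C\epsilon$.

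Carry this out for $n=n_1,n_2,\dots$, using at each stage only the blocks that miss all earlier windows. The total window length of a stage, and the expected total variation of the term it adds, tend to zero with $h$. So if $n_j$ grows fast enough, the following hold at stage $j$:
\begin{itemize}
\item at least half of the blocks are used;
\item the later stages have total variation at most $u/2$, with probability tending to $1$;
\item on all but $o_P(n\epsilon)$ blocks, the earlier stages contribute only a drift known at the start of the block, since they have finitely many windows and jumps.
\end{itemize}
With probability tending to $1$ along $(n_j)$, we then have $U(h)\ge c_1An\epsilon/8$ and $U(2h)\le Cn\epsilon$. For large $A$, this contradicts the claimed limit.

It remains to check the assumptions. The windows are disjoint, so $\int(|x|^{\beta'}\wedge1)F''_t(dx)\le2A$. The measure $F''_t$ lives on the rationals, so it is singular, and it is symmetric in case (d). Finally, $L$ can be recovered from the irrational jumps of $Y$, so $F''$ is predictable even in the filtration of $Y$.\qed

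\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item A\"{\i}t-Sahalia, Y. and Jacod, J. (2009). Estimating the degree of activity of jumps in high frequency data. \emph{Ann. Statist.} \textbf{37} 2202--2244.
\item A\"{\i}t-Sahalia, Y. and Jacod, J. (2010). Is Brownian motion necessary to model high-frequency data? \emph{Ann. Statist.} \textbf{38} 3093--3128.
\item Aldous, D. J. and Eagleson, G. K. (1978). On mixing and stability of limit theorems. \emph{Ann. Probab.} \textbf{6} 325--331.
\item Bogdan, K. and Jakubowski, T. (2007). Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. \emph{Comm. Math. Phys.} \textbf{271} 179--198.
\item Carr, P., Geman, H., Madan, D. B. and Yor, M. (2002). The fine structure of asset returns: An empirical investigation. \emph{J. Business} \textbf{75} 305--332.
\item Chen, Z.-Q. and Wang, J.-M. (2013). Perturbation by non-local operators. arXiv:1312.7594.
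\item Cont, R. and Mancini, C. (2011). Nonparametric tests for pathwise properties of semimartingales. \emph{Bernoulli} \textbf{17} 781--813.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, New York.
\item Jacod, J. and Shiryaev, A. N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, Berlin.
\item Jing, B.-Y., Kong, X.-B. and Liu, Z. (2012). Modeling high-frequency financial data by pure jump processes. \emph{Ann. Statist.} \textbf{40} 759--784.
\item Kong, X.-B., Liu, Z. and Jing, B.-Y. (2015). Testing for pure-jump processes for high-frequency data. \emph{Ann. Statist.} \textbf{43} 847--877.
\item Mykland, P. A. and Zhang, L. (2009). Inference for continuous semimartingales observed at high frequency. \emph{Econometrica} \textbf{77} 1403--1445.
\item Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, Berlin.
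\item Schilling, R. L., Sztonyk, P. and Wang, J. (2012). Coupling property and gradient estimates of L\'evy processes via the symbol. \emph{Bernoulli} \textbf{18} 1128--1149.
\item Todorov, V. and Tauchen, G. (2014). Limit theorems for the empirical distribution function of scaled increments of It\^o semimartingales at high frequencies. \emph{Ann. Appl. Probab.} \textbf{24} 1850--1888.
\end{list}

\end{document}
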